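# Global Optimality Conditions for Measurement-based Feedback Control of Linear Quantum Stochastic Systems with Quadratic-Exponential Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the frequency-domain growth rate of a quadratic-exponential functional (QEF) for an open quantum harmonic oscillator with vacuum input fields and a classical linear time invariant controller. The standard regularity assumptions of LQG control are imposed. We show that a first-order condition of Wiener–Hopf type is necessary and sufficient for a controller to be the unique global minimizer among linear controllers of all orders, provided the risk sensitivity parameter times the peak of its closed-loop quantum spectral density is at most $(3-\sqrt3)/2$. This constant is sharp. If there is one input field or one penalized variable, the peak can be replaced with a back-action gain that does not depend on the controller. For an explicit range of small risk sensitivities, an optimal controller exists, possibly of infinite order, and a gradient iteration converges to it geometrically. When noncommuting variables of a plant with one input field are estimated, either the Kalman filter is optimal at every risk sensitivity or no finite-order filter is optimal at any.

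## 1. Introduction

Open quantum harmonic oscillators (OQHOs) are described by linear quantum stochastic differential equations (QSDEs) of the Hudson–Parthasarathy calculus [4, 7]. They can be regulated by monitoring commuting components of the output fields and processing the record classically. With a mean square cost, this leads to a linear quadratic Gaussian (LQG) problem.

Exponential costs also account for large fluctuations. One quantum version uses time-ordered exponentials [6]. Another is the quadratic-exponential functional (QEF), which uses the ordinary operator exponential and yields bounds on tail probabilities and on performance under relative entropy uncertainty [14, 15]. Its growth rate in a stationary Gaussian state is a frequency-domain integral [16, 17], for which state-space methods were developed in [12].

Vladimirov, James and Petersen [11, Theorem 1] differentiated this rate with respect to the matrices of a measurement-based controller of the same order as the plant, assuming a nonsingular commutator spectrum. This gave first-order necessary conditions of optimality. Conditions of the same kind were later obtained for coherent controllers [13]. These results do not say when a stationary controller is optimal, whether an optimal controller exists, or whether the order of the plant suffices.

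For classical systems, these questions are settled. The risk-sensitive cost [5, 18] is an entropy integral, which is convex in the Youla parameter and has a minimizer of the order of the plant [2, 3, 9]. Wiener–Hopf characterizations of LQG optimality go back to [19]; see [20] for a recent form, which is valid at every controller order. The Youla parameterization has also been applied to coherent quantum $\mathcal H_2$ and $\mathcal H_\infty$ control [10]. However, the QEF rate depends on the commutator spectrum as well as on the covariance spectrum, and it need not be convex in the Youla parameter.

The present paper obtains sufficient conditions from two observations. The integrand of the QEF rate is jointly convex in the covariance spectrum and the *square* of the Hermitian commutator spectrum. Also, nondemolition measurement makes the commutator spectrum *affine* in the Youla parameter. Together, they give a global quadratic minorant of the cost.

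Under the standard LQG assumptions, we use this minorant to prove that a first-order condition is equivalent to global optimality among linear controllers of all orders, below explicit thresholds on the risk sensitivity (Theorem 1). No nonsingularity assumption is needed. Two of the thresholds are sharp, and beyond them an optimal controller may fail to exist (Theorem 2). We also construct the optimal controller for small risk sensitivities (Theorem 3), and identify plants with one input field for which no finite order suffices (Theorem 4).

Section 2 specifies the plant and the feedback. Section 3 parameterizes the controllers. Section 4 describes the cost and its minorant. Section 5 contains the optimality conditions. Section 6 treats the existence and order of optimal controllers, and Section 7 concludes. The appendices supply auxiliary inequalities and a scalar form of the cost.

## 2. Quantum plant with measurement-based feedback

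We use the model of [11], except that the controller order is free. The vector $X$ of $n$ plant variables satisfies $[X,X^{\rm T}]=2i\Theta$, with $\Theta$ real antisymmetric. The plant and the $r$-dimensional observation $Z$ obey
$$
dX=(AX+EU)dt+BdW,\qquad dZ=CXdt+DdW. \tag{1}
$$
Here, $U$ is a classical $\mathbb R^d$-valued actuator signal. The vector $W$ consists of $m$ quantum Wiener processes, which represent $m/2$ fields in the vacuum state and have the Ito matrix
$$
\Omega=I_m+iJ,\qquad J=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
$$
The real matrices in (1) satisfy the physical realizability and nondemolition conditions
$$
A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0,\qquad \Theta C^{\rm T}+BJD^{\rm T}=0,\qquad DJD^{\rm T}=0. \tag{2}
$$

A controller of finite order and the vector $\mathcal V$ of $\nu$ penalized variables are given by
$$
d\xi=a\xi dt+b\,dZ,\qquad U=c\xi,\qquad \mathcal V=SX+KU,
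$$
where $S,K$ are real weighting matrices. The transfer function from the increments of $W$ to $\mathcal V$ is $F(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$, with
$$
\mathcal A=\begin{bmatrix}A&Ec\\ bC&a\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B\\ bD\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}S&Kc\end{bmatrix}.
$$
The controller is stabilizing if $\mathcal A$ is Hurwitz. Filtering is the case $E=0$, $K=-I_\nu$, in which $U$ estimates $SX$.

The following standard LQG assumptions are in force throughout. The pair $(A,E)$ is stabilizable and $(C,A)$ is detectable. The matrices $K$ and $\left[\begin{smallmatrix}A-i\lambda I&E\\S&K\end{smallmatrix}\right]$ have full column rank, and $D$ and $\left[\begin{smallmatrix}A-i\lambda I&B\\C&D\end{smallmatrix}\right]$ have full row rank, for all $\lambda\in\mathbb R$. After rescaling $U$ and $Z$, we can assume $K^{\rm T}K=I_d$ and $DD^{\rm T}=I_r$.

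Transfer functions are evaluated at $s=i\lambda$ unless stated otherwise, and $(\cdot)^*$ is the conjugate transpose. We write $\|\cdot\|$ and $|\cdot|$ for the operator and Frobenius norms, and $\|\cdot\|_\infty$ for the supremum of $\|\cdot\|$ over $\lambda$. The inner product
$$
\langle F_1,F_2\rangle=\frac1{2\pi}{\rm Re}\int_{\mathbb R}{\rm Tr}(F_1^*F_2)\,d\lambda
$$
generates the norm $\|\cdot\|_2$. The Hardy space $\mathcal H_2$ consists of the transforms of real square integrable impulse responses on $t\geqslant0$. The projection $\Pi$ restricts an impulse response to $t\geqslant 0$.

## 3. Nondemolition measurements and stabilizing controllers

Let $c_0$ and $b_0$ be the regulator and Kalman gains of the LQG controller. Put $A_1=A+Ec_0$, $A_2=A-b_0C$, $B_2=B-b_0D$ and
$$
T_1=K+(S+Kc_0)(sI-A_1)^{-1}E,\qquad T_2=D+C(sI-A_2)^{-1}B_2 .
$$
The matrices $A_1,A_2$ are Hurwitz, and the LQG closed-loop transfer function is
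$$
F_0=(S+Kc_0)(sI-A_1)^{-1}b_0T_2+S(sI-A_2)^{-1}B_2 .
$$
We use the following classical result [21, Chapters 12, 14]. The transfer functions of finite-order stabilizing controllers correspond bijectively to rational $Q\in\mathcal H_2$ of size $d\times r$, and
$$
F=F_0+T_1QT_2,\qquad T_1^*T_1=I_d,\qquad T_2T_2^*=I_r,\qquad \Pi(T_1^*F_0T_2^*)=0. \tag{3}
$$
The parameter $Q$ filters the Kalman innovation, and its output is added to the LQG actuator signal.

Let $\mathfrak Q$ be the closure of these rational parameters in the norm $\|\cdot\|_2+\|\cdot\|_\infty$. Its elements are continuous in $\lambda$ and vanish at infinity. We identify controllers with elements of $\mathfrak Q$ and say that the nonrational ones have infinite order.

**Lemma 1.** *The identity $T_2JT_2^*=0$ holds. For every controller,*
$$
G:=FJT_2^*=S\Theta(-i\lambda I-A_2^{\rm T})^{-1}C^{\rm T}. \tag{4}
$$

*Proof.* From (2), $A_2\Theta+\Theta A_2^{\rm T}+B_2JB_2^{\rm T}=0$ and $B_2JD^{\rm T}=-\Theta C^{\rm T}$. With $\mathcal R=(i\lambda I-A_2)^{-1}$, the first equality becomes $\mathcal RB_2JB_2^{\rm T}\mathcal R^*=\Theta\mathcal R^*+\mathcal R\Theta$. Hence $\mathcal RB_2JT_2^*=\Theta\mathcal R^*C^{\rm T}$, and
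$$
T_2JT_2^*=(DJB_2^{\rm T}+C\Theta)\mathcal R^*C^{\rm T}=0.
$$
Substitution of these two identities into $FJT_2^*$ gives (4). ∎

The function $G$ describes the response to the noise conjugate to the innovation, which feedback cannot change. We call
$$
\beta:=\|G\|_\infty^2
$$
the *back-action gain*.

## 4. Quadratic-exponential performance criterion

For a risk sensitivity $\theta>0$, the QEF is $\Xi_T=\mathbf E\exp(\frac\theta2\int_0^T\mathcal V^{\rm T}\mathcal V\,dt)$. Put
$$
\Phi=FF^*,\qquad \Psi=FJF^*,
$$
so that $\Phi+i\Psi=F\Omega F^*$ is the quantum spectral density of $\mathcal V$. The cost minimized in [11] is
$$
\Upsilon=\frac1{4\pi}\int_{\mathbb R}g(F)\,d\lambda,\qquad g(F)=-\ln\det\Delta,\qquad \Delta=\cos(\theta\Psi)-\theta\Phi\,{\rm sinc}(\theta\Psi), \tag{5}
$$
subject to
$$
\rho:=\theta\sup_{\lambda}\lambda_{\max}\big(\Phi\,{\rm tanc}(\theta\Psi)\big)<1. \tag{6}
$$
Here, ${\rm sinc}\,z=\sin z/z$ and ${\rm tanc}\,z=\tan z/z$. For finite-order controllers, (5) equals $\lim_{T\to\infty}T^{-1}\ln\Xi_T$ in the invariant Gaussian state, provided the commutator operator of $\mathcal V$ on $[0,T]$ is injective for large $T$ [17, Theorem 8.1]. We take (5) as the definition of the cost.

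A controller $Q\in\mathfrak Q$ is *admissible* if (6) holds. It is *optimal* if it attains the infimum $\Upsilon_*$ over all admissible controllers. The admissible set is open and $\Upsilon$ is continuous on it, so $\Upsilon_*$ is also the infimum over all finite orders.

We will use the Hermitian matrices $P=\theta\Phi$ and $H=i\theta\Psi$, which satisfy $P\pm H\succcurlyeq0$, and the classical expansions
$$
k(y):=\sqrt y\coth\sqrt y=1+2\sum_{j\geqslant1}\frac{y}{y+\pi^2j^2},\qquad
\ell(y):=\ln\frac{\sinh\sqrt y}{\sqrt y}=\sum_{j\geqslant1}\ln\Big(1+\frac y{\pi^2j^2}\Big).
$$
On $y\geqslant 0$, the function $k$ is concave, with $0<k'\leqslant1/3$ and $1\leqslant k(y)\leqslant1+y/3$.

Since $\Delta=(k(H^2)-P)H^{-1}\sinh H$, with the last factor extended by continuity to singular $H$, we have
$$
g(F)=\Gamma(P,H^2),\qquad \Gamma(P,Y):=-{\rm Tr}\,\ell(Y)-\ln\det(k(Y)-P). \tag{7}
$$
A matrix $F$ will be called *feasible* if $k(H^2)\succ P$. A controller is admissible exactly when $F$ is feasible at every frequency. For $Y\succcurlyeq0$ with $k(Y)\succ P$, define
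$$
N=(k(Y)-P)^{-1},\qquad R_j=\Big(I+\frac{Y}{\pi^2j^2}\Big)^{-1},\qquad M=\sum_{j\geqslant1}\frac{R_j+2R_jNR_j}{\pi^2j^2}. \tag{8}
$$
When these matrices are associated with $F$, it is understood that $Y=H^2$, and we put
$$
\Lambda=NF-i(MH+HM)FJ. \tag{9}
$$

**Lemma 2.** *For any two pairs in the domain of $\Gamma$,*
$$
\Gamma(P',Y')\geqslant\Gamma(P,Y)+{\rm Tr}\,N(P'-P)-{\rm Tr}\,M(Y'-Y), \tag{10}
$$
*where the linear terms are the differential of $\Gamma$. At a feasible $F$, we have $N\succcurlyeq I$ and $\delta g=2\theta\,{\rm Re}\,{\rm Tr}(\Lambda^*\delta F)$. If $F+\zeta$ is also feasible and $\zeta J\zeta^*=0$, then*
$$
g(F+\zeta)\geqslant g(F)+2\theta\,{\rm Re}\,{\rm Tr}(\Lambda^*\zeta)+\theta\,{\rm Tr}(\zeta^*N\zeta)-{\rm Tr}(M\eta^2), \tag{11}
$$
*where $\eta=i\theta(\zeta JF^*+FJ\zeta^*)$.*

*Proof.* With $Y_j=(Y'-Y)/(\pi j)^2$, the resolvent identity gives
$$
R_j'-R_j+R_jY_jR_j=R_jY_jR_j'Y_jR_j\succcurlyeq0.
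$$
Since $k(Y)=I+2\sum_j(I-R_j)$, it follows that $k(Y')-k(Y)\preccurlyeq2\sum_jR_jY_jR_j$. The concavity of $\ln\det$ (see, for example, [1]) yields
$$
{\rm Tr}\,\ell(Y')-{\rm Tr}\,\ell(Y)\leqslant\sum_j{\rm Tr}(R_jY_j),\qquad
\ln\frac{\det(k(Y')-P')}{\det(k(Y)-P)}\leqslant{\rm Tr}\,N\big(k(Y')-k(Y)-P'+P\big).
$$
These three inequalities imply (10), and each is exact to first order.

Next, $0\prec N^{-1}\preccurlyeq k(H^2)\pm H$. Inverting and averaging over the two signs, we obtain
$$
N\succcurlyeq k(H^2)\big(k(H^2)^2-H^2\big)^{-1}=(2H)^{-1}\sinh 2H\succcurlyeq I.
$$

Finally, replacing $F$ with $F+\zeta$ changes $P$ by $\theta(\zeta F^*+F\zeta^*+\zeta\zeta^*)$ and $H$ by $\eta+i\theta\zeta J\zeta^*$. The terms of (10) that are linear in $\zeta$ add up to $2\theta\,{\rm Re}\,{\rm Tr}(\Lambda^*\zeta)$. If $\zeta J\zeta^*=0$, then $H^2$ changes by exactly $H\eta+\eta H+\eta^2$, which gives (11). ∎

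## 5. Necessary and sufficient conditions of optimality

The optimality conditions involve the residual
$$
\mathcal E(Q):=\Pi(T_1^*\Lambda T_2^*).
$$
It belongs to $\mathcal H_2$ for admissible $Q$, because $\Lambda(-\lambda)=\overline{\Lambda(\lambda)}$ and $|\Lambda|\leqslant{\rm const}\,|F|$. They also involve the smaller root of $2x^2-6x+3$:
$$
\kappa:=\frac{3-\sqrt3}2=0.6339\ldots
$$

**Theorem 1.** *Let $Q$ be an admissible controller. Then $\delta\Upsilon=\theta\langle\mathcal E(Q),\delta Q\rangle$, so that*
$$
\mathcal E(Q)=0 \tag{12}
$$
*is necessary for optimality. Suppose, in addition, that one of the following holds for this controller:*

- *(a) $\theta\|\Phi+i\Psi\|_\infty\leqslant\kappa$;*
- *(b) $\theta\|F\|_\infty^2\leqslant\frac12$;*
- *(c) $\theta\beta\leqslant\frac{3(1-\rho)}{2(3-\rho)}$;*
- *(d) $\theta\beta\leqslant\kappa$, and either $m=2$ or $\nu=1$.*

*Then $Q$ is optimal if and only if (12) holds, in which case it is the only optimal controller.*

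*Under (b), or under (a), (c) or (d) with strict inequality, there is $\epsilon_0>0$ such that every admissible $Q'$ satisfies*
$$
\Upsilon(Q')\geqslant\Upsilon(Q)+\theta\langle\mathcal E(Q),Q'-Q\rangle+\tfrac{\theta\epsilon_0}{2}\|Q'-Q\|_2^2. \tag{13}
$$
*Consequently, $\Upsilon(Q)-\Upsilon_*\leqslant\frac{\theta}{2\epsilon_0}\|\mathcal E(Q)\|_2^2$.*

*Proof.* The values of $F$, together with $0$, form a compact set of feasible matrices. The Hessian of $g$ is bounded near this set, so (5) can be differentiated under the integral. Lemma 2 and (3) give the formula for $\delta\Upsilon$. Necessity follows since $\mathfrak Q$ is dense in $\mathcal H_2$.

Now let $Q'=Q+q$ be any admissible controller, and put $\zeta=T_1qT_2$. By Lemma 1 and (3),
$$
\zeta J\zeta^*=0,\qquad |\zeta|=|q|,\qquad FJ\zeta^*=Gq^*T_1^*.
$$
In particular, (11) applies, and $|\eta|^2\leqslant4\theta\gamma|q|^2$, where $\gamma:=\theta\|G\|^2\leqslant\theta\beta$. We will show that, at every frequency,
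$$
g(F+\zeta)\geqslant g(F)+2\theta\,{\rm Re}\,{\rm Tr}(\Lambda^*\zeta)+\theta\epsilon(\lambda)|q|^2,\qquad \epsilon(\lambda)\geqslant0. \tag{14}
$$
By (11) and $N\succcurlyeq I$, it suffices to prove ${\rm Tr}(M\eta^2)\leqslant(1-\epsilon)\theta\,{\rm Tr}(\zeta^*N\zeta)$. This is the route taken in the first three cases.

*Case (a).* The matrix $P-H$ at $\lambda$ is the complex conjugate of $P+H$ at $-\lambda$. Hence $0\preccurlyeq P\pm H\preccurlyeq\kappa I$, and so $(P\pm H)^2\preccurlyeq\kappa(P\pm H)$. Adding these two inequalities gives
$$
H^2\preccurlyeq P(\kappa I-P).
$$
Apply Lemma 3 of Appendix A with $\varphi(x)=x(\kappa-x)$ and with the functions $u,v$ of Lemma 4. This is allowed because $\kappa/(2\pi^2)<1/30$. We obtain (14) with $\epsilon=1-\max\sigma(x,z)$, where $x,z$ range over the eigenvalues of $P$. By Lemma 4, $\epsilon\geqslant0$, and $\epsilon$ is bounded away from zero on any set of frequencies where $\sup\|P\|<\kappa$.

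*Case (b).* Here, $H^2\preccurlyeq\theta\|F\|^2P\preccurlyeq P/2$. Apply Lemma 3 with $\varphi(x)=x/2$, $u(x)=1-5x/6$ and the constant $v=0.496<\frac12-\frac1{32\pi^2}$. On $[0,\frac12]^2$, we have $xu(z)+zu(x)=x+z-\frac53xz\leqslant\frac7{12}$. Therefore, $\sigma<0.98$, and $\epsilon=0.02$ can be used.

*Case (c).* From $P\preccurlyeq\rho k(H^2)$ it follows that $N\preccurlyeq(1-\rho)^{-1}I$, and hence $M\preccurlyeq\frac{3-\rho}{6(1-\rho)}I$. The bound on $|\eta|$ gives (14) with $\epsilon=1-\frac{2(3-\rho)}{3(1-\rho)}\gamma$.

*Case (d).* Lemma 5 of Appendix B represents $g$ as $\Gamma(\tau,y)$ with scalar arguments, which are quadratic polynomials in $q$. Their quadratic parts are $\theta|q|^2$ and at most $4\theta\gamma|q|^2$, respectively. Let $N_0,M_0$ be the scalars (8) for $(\tau,y)$. Then $0<M_0\leqslant(1+2N_0)/6$, and Lemma 5 gives $1/N_0\leqslant1-\gamma$. By the scalar case of (10), $g(F+\zeta)$ exceeds its linearization by at least
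$$
\theta|q|^2(N_0-4\gamma M_0)\geqslant\theta|q|^2N_0\Big(1-\tfrac23\gamma(3-\gamma)\Big).
$$
Since $N_0\geqslant1$, this proves (14) with $\epsilon=1-\frac23\gamma(3-\gamma)$, which is nonnegative for $\gamma\leqslant\kappa$.

In all four cases, integration of (14) yields
$$
\Upsilon(Q+q)\geqslant\Upsilon(Q)+\theta\langle\mathcal E(Q),q\rangle+\frac\theta{4\pi}\int_{\mathbb R}\epsilon|q|^2d\lambda .
$$
Thus (12) implies optimality. Since $F$ and $G$ vanish at infinity, $\epsilon(\lambda)>0$ for large $|\lambda|$. A second optimal controller would therefore have $q=0$ on a half-line, which forces $q=0$ in $\mathcal H_2$.

Under the stated strict conditions, $\epsilon_0:=\inf\epsilon>0$, and (13) follows. Minimizing its right-hand side over $Q'$ gives the last assertion. ∎

Conditions (a)–(c) restrict only the candidate $Q$. Its competitors may have any order and any gain allowed by (6). Condition (d) does not involve the controller at all, and neither does (c) when $\beta=0$.

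The controllers satisfying (a) are admissible and form a convex set, on which $\Upsilon$ is convex by (14). If a minimizer of this convex problem satisfies (a) strictly, it solves the original problem.

Condition (12) implies the conditions of [11], since variations of $a,b,c$ induce particular variations of $Q$. The converse is false. For a stable plant, the derivatives with respect to $a,b,c$ vanish at any admissible controller with $b=0$ and $c=0$, whether or not it is optimal.

Also, the derivative formulas of [11, Theorem 1] extend to every order once their factor $F^*(\phi+\phi^*)+JF^*(\psi-\psi^*)$ is replaced with $2\Lambda^*$. This removes the assumption $\det\Psi\ne0$, which cannot hold when $\nu>m$.

To examine the thresholds, consider $m/2$ uncoupled cavity modes:
$$
n=m,\quad \Theta=\tfrac12J,\quad A=-I_m,\quad B=I_m,\quad E=0,\quad D=e_1^{\rm T},\quad C=-2D. \tag{15}
$$
Here, $e_1$ is the first coordinate vector. These matrices satisfy (2). Take $d=1$ and $\mathcal V=(e^{\rm T}X,U)^{\rm T}$, where $e$ is a real unit vector orthogonal to $e_1$. The assumptions of Section 2 hold, and $\beta=(e^{\rm T}Je_1)^2$. This gain equals $1$ if $m=2$ and can be any number in $[0,1]$ if $m=4$.

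**Theorem 2.** *For this system and $0<\theta<1$, the controller $Q=0$ is admissible, satisfies (12), and has*
$$
\rho=\theta\|\Phi+i\Psi\|_\infty=\theta\|F\|^2_\infty=\theta.
$$
*If $\theta\beta>3(1-\theta)/(3-2\theta)$, then no admissible controller is optimal. For $m=2$, this inequality is equivalent to $\theta>\kappa$.*

*Proof.* The LQG gains are $b_0=0$ and $c_0=0$, and $T_2=\frac{s-1}{s+1}e_1^{\rm T}$. The rows of $F$ are $e^{\rm T}/(s+1)$ and $QT_2$. With $x=\theta/(1+\lambda^2)$ and $z=\theta|Q|^2$, we have $P={\rm diag}(x,z)$ and $H^2=\beta xzI_2$. By (7),
$$
g=h(x,z):=-2\ell(\beta xz)-\ln(k(\beta xz)-x)-\ln(k(\beta xz)-z),\qquad
\partial_zh(x,0)=1-\frac{\beta x(3-2x)}{3(1-x)}.
$$
The assertions about $Q=0$ follow, because $g$ depends on $Q$ only through $|Q|^2$.

Suppose $Q$ is optimal. Variations $\delta Q=Q\varphi$ with rational $\varphi\in\mathcal H_2$ give $\int z\,\partial_zh\;{\rm Re}\,\varphi\,d\lambda=0$. The function $z\,\partial_zh$ is real, even and square integrable, so it vanishes. Since $\partial_zh\to1$ as $|\lambda|\to\infty$, the function $Q$ vanishes for large $|\lambda|$. Hence $Q=0$.

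On the other hand, for $\alpha>0$,
$$
\Upsilon\Big(\frac t{s+\alpha}\Big)=\Upsilon(0)+\frac{\theta t^2}{4\pi}\int_{\mathbb R}\frac{\partial_zh(x,0)}{\lambda^2+\alpha^2}\,d\lambda+O(t^4).
$$
The hypothesis means that $\partial_zh(\theta,0)<0$. The integral is then negative for small $\alpha$, so $Q=0$ is not optimal either. ∎

Therefore, $\kappa$ cannot be increased in (a) or (d). The case $m=4$ shows that the restriction on the dimensions in (d) cannot be dropped, and that the bound in (c) has the correct order as $\rho\to1$. The best constant in (b) lies in $[\frac12,\kappa]$; we have not determined it.

## 6. Existence and order of optimal controllers

For a function $T$ equal to a constant $T_\infty$ plus the Fourier transform of an integrable kernel $h$, define the Wiener norm
$$
\|T\|_{\rm w}=\|T_\infty\|+\int_{\mathbb R}\|h(t)\|dt .
$$
It is submultiplicative, is invariant under $(\cdot)^*$, and dominates $\|\cdot\|_\infty$. When $T_\infty=0$, it is not increased by $\Pi$. Put $\mu=\|T_1\|_{\rm w}\|T_2\|_{\rm w}\geqslant1$.

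**Theorem 3.**

*(i) If $80\,\theta\mu^2\|F_0\|_{\rm w}^2\leqslant1$, there is a unique optimal controller $Q_*\in\mathfrak Q$. The gradient iteration*
$$
Q_{j+1}=Q_j-\mathcal E(Q_j),\qquad Q_0=0,
$$
*which starts at the LQG controller, remains admissible and satisfies $\|Q_j-Q_*\|_2\leqslant2^{-j}\|Q_*\|_2$. Also, $\|Q_*\|_\infty=O(\theta)$ as $\theta\to0$.*

*(ii) Suppose $m=2$ or $\nu=1$, $\theta\beta<\kappa$, and an admissible controller exists. Then the admissible set is convex, and $\Upsilon$ is strongly convex on it. All minimizing sequences converge in $\mathcal H_2$ to the same $Q_*\in\mathcal H_2$. Its closed-loop matrix is feasible at almost every frequency, and the integral (5) for it equals $\Upsilon_*$.*

*Proof.* (i) Expand (8) and (9) in products of $F$, $F^*$ and $J$. Let $x=\theta\|F\|_{\rm w}^2$, which bounds the Wiener norms of $P$ and $H$. Term by term, the series for
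$$
R_j,\qquad P+I-k(H^2),\qquad N-I,\qquad M
$$
are majorized, respectively, by those for
$$
\frac1{1-x},\qquad \frac x{1-x},\qquad \frac x{1-2x},\qquad \frac1{2(1-3x)}.
$$
Thus $\Lambda-F$ is majorized by $2\theta t^3/(1-3\theta t^2)$, where $t=\|F\|_{\rm w}$. The derivative of this function with respect to $t$ is $6x(1-x)/(1-3x)^2$, which is at most $10x$ for $x\leqslant1/20$.

On the ball $\|Q\|_{\rm w}\leqslant\|F_0\|_{\rm w}/\mu$, we have $\|F\|_{\rm w}\leqslant2\|F_0\|_{\rm w}$, and so $x\leqslant1/(20\mu^2)$. Hence the map $F\mapsto\Lambda-F$, which vanishes at zero, has Lipschitz constant at most $1/(2\mu^2)$ in the Wiener norm for such $F$. The same constant holds in $\|\cdot\|_2$, as is seen by telescoping each product and taking the Frobenius norm of the differenced factor.

By (3),
$$
Q-\mathcal E(Q)=-\Pi\big(T_1^*(\Lambda-F)T_2^*\big).
$$
This map sends the ball into itself and contracts both norms by the factor $1/2$. The iterates and their limit $Q_*$ have impulse responses in $L^1\cap L^2(\mathbb R_+)$. Decaying exponential polynomials are dense in that space, so all these functions belong to $\mathfrak Q$. They are admissible because $P\preccurlyeq I/20$.

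The limit satisfies (12) and condition (b), so Theorem 1 makes it the unique optimal controller. The majorant also gives $\|Q_*\|_{\rm w}=O(\theta)$.

(ii) By Lemma 5, $k(y)-\tau$ is concave in $Q$ at each frequency, so the admissible set is convex. Inequality (13) holds at all its points with a common $\epsilon_0$. Applying it at the midpoint of $Q$ and $Q'$ gives
$$
\Upsilon(Q)+\Upsilon(Q')\geqslant2\Upsilon_*+\tfrac{\theta\epsilon_0}{4}\|Q-Q'\|_2^2.
$$
Since $\Upsilon_*\geqslant0$, all minimizing sequences have a common limit $Q_*$. Choose such a sequence $Q_j$ that converges almost everywhere. When extended by $+\infty$ at infeasible matrices, $g$ is nonnegative and lower semicontinuous. Fatou's lemma gives $\Upsilon(Q_*)\leqslant\Upsilon_*$.

For the reverse inequality, fix an admissible $Q'$ and $t\in(0,1)$. By concavity, the controllers $(1-t)Q_j+tQ'$ satisfy $k(y)-\tau\geqslant c_t>0$, uniformly in $j$ and $\lambda$. Since also $k(y)-\tau\geqslant1-\tau$, their integrands obey $0\leqslant g\leqslant\tau/c_t$. These majorants converge in $L^1$. Dominated convergence and the pointwise convexity implied by (14) give
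$$
\Upsilon_*\leqslant\Upsilon((1-t)Q_*+tQ')\leqslant(1-t)\Upsilon(Q_*)+t\Upsilon(Q').
$$
It remains to let $t\to0$. ∎

Part (ii) does not assert that the limit is continuous on the imaginary axis.

We now turn to the order of an optimal controller for a plant with one input field. For $m=2$, define the column vectors
$$
f=FT_2^*,\qquad p=|G|^2f-{\rm Re}(G^*f)\,G .
$$

**Theorem 4.** *Suppose $m=2$.*

*(i) Let $d=\nu$, as in filtering, and let $S\Theta S^{\rm T}\ne0$. If ${\rm Re}(F_0^*F_0)$ is a multiple of $I_2$ at every frequency, the LQG controller is optimal for every $\theta>0$. Otherwise, for every $\theta>0$, no finite-order controller is optimal.*

*(ii) Let $d$ be arbitrary. Suppose that, for the LQG controller,*
$$
T_1^*\big(2\,{\rm Re}(f^*p)f-(|f|^2+|G|^2)p\big)\neq0
$$
*at some frequency. Then the optimal controller has infinite order for all sufficiently small $\theta$.*

*Proof.* We use $\tau$ and $y$ from Lemma 5, with the associated scalars $N_0,M_0$, and put $w=\tau+y-\tau^2$. We first show that every admissible finite-order solution of (12) satisfies
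$$
T_1^*(yf-2\theta wp)=0\qquad\text{for all }\lambda. \tag{16}
$$
If $y\equiv0$, this holds because $4\theta^2|p|^2=|G|^2y$. Assume that $y\not\equiv0$.

Differentiating $g=\Gamma(\tau,y)$ with respect to $f$ gives $\Lambda T_2^*=N_0f-4\theta M_0p$, where $M_0=\ell'(y)+N_0k'(y)$. The identities
$$
2y\ell'=k-1,\qquad 2yk'=k+y-k^2,\qquad k=\tau+1/N_0
$$
imply $2yM_0=N_0w-\tau$. Hence
$$
y\,\Lambda T_2^*=N_0(yf-2\theta wp)+2\theta\tau p. \tag{17}
$$
The functions $f,p,\tau,y,w,T_1^*$ are rational in $s=i\lambda$. By (12), $T_1^*\Lambda T_2^*$ is the boundary value of a Hardy function in the left half-plane.

If (16) failed, we could multiply (17) by $T_1^*$ and solve one of its rows for $N_0$. Then $k(y)=\tau+1/N_0$ would be the boundary value of a function meromorphic in the whole open left half-plane. By the Luzin–Privalov uniqueness theorem [8], this function would equal $k(y(s))$ away from the poles of $y$.

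However, $y(s)$ is nonzero and even, vanishes at infinity, and has no imaginary poles. It therefore has a pole $s_0$ in the left half-plane. The solutions of $y(s)=-\pi^2j^2$ are poles of $k(y(s))$, and they accumulate at $s_0$. This contradiction proves (16).

(i) By Lemma 5, ${\rm Re}(F^*F)$ is a multiple of $I_2$ exactly when $y=\tau^2$. If this holds for $F_0$ at all frequencies, then $F_0$ is feasible and has $g=\tau$. Every admissible controller has $g\geqslant\tau$, so that
$$
\Upsilon(Q)\geqslant\tfrac\theta2\|F\|_2^2\geqslant\tfrac\theta2\|F_0\|_2^2=\Upsilon(0).
$$
Thus the LQG controller is optimal.

Conversely, let a finite-order controller be optimal. By (2), the matrix ${\rm diag}(\Theta,0)$ solves the Lyapunov equation with coefficient $\mathcal A$ and constant term $\mathcal BJ\mathcal B^{\rm T}$. Hence $\frac1{2\pi}\int\Psi\,d\lambda=S\Theta S^{\rm T}\ne0$. At any frequency with $y=0$, the matrix $F$ annihilates a nonzero vector of $\mathbb R^2$, which gives $\Psi=0$. Therefore, $y\not\equiv0$, and $y$ has only finitely many zeros.

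As $T_1$ is square and unitary, (16) reads $yf=2\theta wp$. Take the real inner products of this equality with $G$ and with $f$. Since ${\rm Re}(G^*p)=0$ and $4\theta^2{\rm Re}(f^*p)=y$, we obtain
$$
{\rm Re}(G^*f)=0,\qquad w=2\theta|f|^2.
$$
With $\psi=\theta(|G|^2-|f|^2)$, these relations give $\tau^2-y=\psi^2$ and $\tau-\psi^2=\tau-\psi$. The function $\psi$ is continuous and vanishes at infinity, so $\psi\equiv0$ and $y\equiv\tau^2$.

Now (17) reduces to $\Lambda T_2^*=f$. By (3), $0=\mathcal E(Q)=\Pi(T_1^*f)=Q$. Thus the controller is the LQG controller, and ${\rm Re}(F_0^*F_0)$ is a multiple of $I_2$ at every frequency.

(ii) Suppose the controller $Q_*$ of Theorem 3(i) were rational along a sequence $\theta\to0$. Divide (16) by $2\theta^2$ and pass to the limit, using $\|Q_*\|_\infty\to0$. The expression in (ii) would then vanish at every frequency, contrary to the hypothesis. ∎

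For example, take the cavity (15) with $m=2$ and $\mathcal V=SX-U$, where $S$ is a nonsingular $2\times2$ matrix. Then $F_0=S/(s+1)$. Unless $S^{\rm T}S$ is a multiple of $I_2$, every admissible finite-order filter is strictly improved by another one, whatever the value of $\theta$.

## 7. Conclusion

Under the standard LQG assumptions, we have replaced the fixed-order necessary conditions for measurement-based QEF control with a condition that characterizes the global optimum over all orders, below explicit thresholds. The threshold $(3-\sqrt3)/2$ is sharp for the quantum spectral density of general plants, and for the back-action gain of plants with one input field. For small risk sensitivities, the optimum is reached by a gradient iteration from the LQG controller. In contrast to the classical case, it may require infinite order. Outside conditions (a)–(d), the first-order condition remains necessary, but Theorem 2 shows that neither sufficiency nor existence holds in general.

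## Appendix A. Inequalities for the quadratic minorant

For positive functions $u,v$, write
$$
\sigma(x,z)=\frac13\Big(1+\frac1{v(x)}+\frac1{v(z)}\Big)\big(xu(z)+zu(x)\big).
$$

**Lemma 3.** *Let $F$ be feasible, with $H^2\preccurlyeq\varphi(P)$ for a real function $\varphi$. Suppose that, on the spectrum of $P$,*
$$
u(x)=1-x+\frac{\varphi(x)}3,\qquad 0<v(x)\leqslant1-x-\frac{x^2\varphi(x)}{2\pi^2}.
$$
*Then, for every $\zeta$ and the associated $\eta$ of Lemma 2,*
$$
{\rm Tr}(M\eta^2)\leqslant\sigma_*\,\theta\,{\rm Tr}(\zeta^*N\zeta),
$$
*where $\sigma_*$ is the maximum of $\sigma$ over pairs of eigenvalues of $P$.*

*Proof.* The bound $k(H^2)\preccurlyeq I+H^2/3$ gives $N\succcurlyeq u(P)^{-1}$. Put $Y=H^2/(\pi j)^2$. Using $N^{-1}\succcurlyeq I-P\succ0$, we find
$$
\begin{aligned}
(R_jNR_j)^{-1}&\succcurlyeq(I+Y)(I-P)(I+Y)\\
&\succcurlyeq I-P+2Y-YP-PY\\
&\succcurlyeq I-P-\tfrac12PYP\;\succcurlyeq\; v(P).
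\end{aligned}
$$
The third inequality follows from $(2I-P)Y(2I-P)\succcurlyeq0$. Since $R_j\preccurlyeq I$ and $\sum_j(\pi j)^{-2}=1/6$, we conclude that $M\preccurlyeq\frac16(I+2v(P)^{-1})$.

Work in a basis where $P={\rm diag}(x_j)$, and abbreviate $u_j=u(x_j)$ and $v_j=v(x_j)$. The rows of $i\sqrt\theta FJ$ have Gram matrix $P$. They can therefore be written as $\sqrt{x_j}\,o_j^*$, where the $o_j$ with $x_j>0$ are orthonormal and the other $o_j$ are zero.

Let $\alpha_{jl}=\sqrt\theta(\zeta o_l)_j$. Then $\eta_{jl}=\sqrt{x_l}\,\alpha_{jl}+\sqrt{x_j}\,\overline{\alpha_{lj}}$, and the Cauchy–Schwarz inequality gives
$$
|\eta_{jl}|^2\leqslant(x_lu_j+x_ju_l)\Big(\frac{|\alpha_{jl}|^2}{u_j}+\frac{|\alpha_{lj}|^2}{u_l}\Big).
$$
Consequently,
$$
{\rm Tr}(M\eta^2)\leqslant\frac16\sum_{j,l}\Big(1+\frac1{v_j}+\frac1{v_l}\Big)|\eta_{jl}|^2\leqslant\sigma_*\sum_{j,l}\frac{|\alpha_{jl}|^2}{u_j}.
$$
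By Bessel's inequality, the last sum is at most $\theta\,{\rm Tr}(\zeta^*u(P)^{-1}\zeta)\leqslant\theta\,{\rm Tr}(\zeta^*N\zeta)$. ∎

**Lemma 4.** *Let*
$$
u(x)=1-x+\frac{x(\kappa-x)}3,\qquad v(x)=1-x-\frac{x^2(\kappa-x)}{30}.
$$
*Then $\sigma\leqslant1$ on $[0,\kappa]^2$ and $\sigma<1$ on $[0,\kappa)^2$.*

*Proof.* On $[0,\kappa]$, we have
$$
-1.22<u'<0,\qquad v'<-0.98,\qquad 0<v(x)\leqslant1-x\leqslant u(x).
$$
Since $\sigma$ is symmetric and $\sigma(0,0)=0$, we may assume $x\leqslant z$ and $z>0$. Then
$$
\partial_z\ln\sigma=\frac{-v'(z)/v(z)^2}{1+1/v(x)+1/v(z)}+\frac{1+u'(z)\,x/u(x)}{z+u(z)\,x/u(x)}.
$$
The first term is at least $0.98/(v(z)(v(z)+2))\geqslant0.98/(3(1-z))$. The second decreases in $x/u(x)$, and hence in $x$. It is therefore at least its value $\frac1{2z}+\frac{u'(z)}{2u(z)}$ at $x=z$. Thus
$$
(1-z)\,\partial_z\ln\sigma\geqslant\frac{0.98}3+\frac{1-\kappa}{2\kappa}-0.61>0,
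$$
where $(1-\kappa)/(2\kappa)=1/(2\sqrt3)>0.288$. It remains to prove $\sigma(x,\kappa)\leqslant1$.

Put $t=\kappa/3$, $\bar v=1-v(x)$ and $\omega=x(\kappa+x)/3<1$. The equation for $\kappa$ gives $2\kappa(1-t)=1$ and
$$
\sigma(x,\kappa)=\Big(1+\frac{t\bar v}{1-\bar v}\Big)(1-\omega).
$$
The required inequality is therefore $\bar v(t+(1-t)\omega)\leqslant\omega$. It follows from
$$
\omega-x(t+(1-t)\omega)=\frac{1-t}3x^2(\kappa-x)\geqslant\frac{x^2(\kappa-x)}{30}=\bar v-x\geqslant(\bar v-x)(t+(1-t)\omega).\qquad∎
$$

## Appendix B. Scalar representation of the cost

**Lemma 5.** *Suppose $m=2$ or $\nu=1$, and fix a frequency. Put $\tau=\theta|F|^2$, $f=FT_2^*$ and $\gamma=\theta|G|^2=\theta\|G\|^2$. Define $y=H^2$ if $\nu=1$, and*
$$
y=4\theta^2\det{\rm Re}(F^*F)=4\theta^2\big(|f|^2|G|^2-({\rm Re}\,G^*f)^2\big)
$$
*if $m=2$. Then the following hold.*

1. *$0\leqslant y\leqslant\tau^2$, and $F$ is feasible exactly when $k(y)>\tau$. In that case $g(F)=\Gamma(\tau,y)\geqslant\tau$, with equality if $y=\tau^2$.*
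2. *Under $Q\mapsto Q+q$, the quantities $\tau$ and $y$ are real quadratic polynomials in $q$. Their quadratic parts are $\theta|q|^2$ and at most $4\theta\gamma|q|^2$, respectively.*
3. *If $\gamma\leqslant3/4$, then $k(y)-\tau$ is concave in $Q$ and does not exceed $1-\gamma$.*

*Proof.* By Lemma 1, the rows of $T_2$ and $T_2J$ form an orthonormal system, whose span is invariant under $J$. Thus
$$
F=fT_2-GT_2J+F_\perp,\qquad \Psi=Gf^*-fG^*+F_\perp JF_\perp^*, \tag{18}
$$
where the rows of $F_\perp$ are orthogonal to this span. If $m=2$, then $F_\perp=0$.

For $\nu=1$, the feasibility criterion and the formula for $g$ are just (7). For $m=2$, we start from the identity
$$
\Delta{\rm e}^{-H}=I-(P+H)\varphi(H),\qquad \varphi(h)=\frac{1-{\rm e}^{-2h}}{2h},
$$
a version of which appears in [12, 13]. Write $\Omega=2oo^*$, where $o$ is a unit vector with $iJo=o$, and put $L=i\theta JF^*F$. Then $P+H=2\theta Foo^*F^*$ and $HF=FL$. Hence
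$$
\det(\Delta{\rm e}^{-H})=1-2\theta o^*F^*F\varphi(L)o=o^*{\rm e}^{-2L}o .
$$
Since ${\rm Tr}\,H={\rm Tr}\,L$, it follows that $\det\Delta=o^*{\rm e}^{-L_0}o$, where $L_0=2L-({\rm Tr}\,L)I_2$ is traceless. Direct calculation gives
$$
o^*L_0o=\tau,\qquad L_0^2=\big(({\rm Tr}\,H)^2+4\theta^2\det(F^*F)\big)I_2 .
$$
The scalar factor here equals $4\theta^2\det{\rm Re}(F^*F)$. By (18), ${\rm Tr}\,H=2\theta\,{\rm Im}(G^*f)$ and $\det(F^*F)=|f|^2|G|^2-|G^*f|^2$, so it also equals the second expression for $y$. We arrive at
$$
\det\Delta=\cosh\sqrt y-\tau\frac{\sinh\sqrt y}{\sqrt y}. \tag{19}
$$

Feasibility implies $\det\Delta>0$, which means $k(y)>\tau$. Conversely, suppose $k(y)>\tau$. Then $k(t^2y)>t\tau$ for $0\leqslant t\leqslant1$, because $k(t^2y)/t$ decreases in $t$. By (19), applied to $\sqrt tF$, the Hermitian matrix $k(t^2H^2)-tP$ is nonsingular on this interval. It equals $I$ at $t=0$, so it is positive definite at $t=1$.

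In both cases, (19) holds, and (18) gives
$$
\tau=\theta(|f|^2+|G|^2+|F_\perp|^2),\qquad \sqrt y\leqslant\theta(2|f||G|+|F_\perp|^2)\leqslant\tau. \tag{20}
$$
As a function of $\tau$, the right-hand side of (19) is the secant line of ${\rm e}^{-\tau}$ through $\tau=\pm\sqrt y$ (the tangent if $y=0$). It is therefore at most ${\rm e}^{-\tau}$ for $\tau\geqslant\sqrt y$, with equality at $\tau=\sqrt y$. This completes assertion 1.

Assertion 2 follows from (18) and the formulas for $y$, because $Q\mapsto Q+q$ adds $T_1q$ to $f$ and leaves $G$ and $F_\perp$ unchanged.

For assertion 3, the concavity of $k$ and the bound $k'\leqslant1/3$ show that $k(y)-\tau$ exceeds its linearization at any point by at most $(\frac43\gamma-1)\theta|q|^2\leqslant0$. Hence it is concave. Finally, $h\mapsto h\coth h$ is increasing and $1$-Lipschitz on $h\geqslant0$, so (20) gives
$$
k(y)-\tau\leqslant k(4\gamma\theta|f|^2)-\theta|f|^2-\gamma\leqslant1-\gamma-\Big(1-\frac43\gamma\Big)\theta|f|^2\leqslant1-\gamma.\qquad∎
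$$
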